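# Optimal Network-Guided Bayesian Variable Selection in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variable selection in a high-dimensional regression whose predictors are linked by a network, such as the skeleton of a Gaussian directed acyclic graph (DAG). Existing selection consistency results for network priors require signals strong enough to be found without the network. We construct a prior whose inclusion odds are governed by the distance to the nearest selected variable. Suppose the network has bounded degree and the $k$ active variables form connected groups of size at least $m$. The posterior then selects the true model once $n\beta_{\min}^2/\sigma^2$ and $n/k$ exceed a multiple of $\log k+(\log p)/m$. The prior does not depend on $m$, and we prove a matching lower bound for $m\le\sqrt k$. For weakly correlated predictors, the posterior attains the exact minimax constant both for scattered supports and for large groups, and comes within a factor $9/8$ in between. Although such posteriors can have exponentially many local modes, the ordinary add–delete Metropolis–Hastings sampler mixes in polynomial time from every initial model, under the same conditions.

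## 1. Introduction

In many high-dimensional studies the predictors come with a network, and the relevant ones are expected to lie close together in it. Genes act through pathways, for example, and a pathway may be detectable when none of its genes is detectable alone. The usual Bayesian device for using this information is a Markov random field (MRF) prior on the inclusion indicators. Li and Zhang (2010) and Stingo and Vannucci (2011) use it with a known network, and Peterson, Stingo and Vannucci (2016) learn the network from the predictors.

Cao and Lee (2020) prove joint variable and DAG selection consistency for such a model, and Cao and Lee (2022) treat probit regression. Their motivation is to improve selection by borrowing information from the network. However, their general theorems let the MRF interaction vanish and require $n\beta_{\min}^2$ to be at least of order $\log p$. At that strength no network is needed. For $k$ active variables and independent predictors, the sharp threshold without a network is $\sqrt n\,\beta_{\min}/\sigma=\sqrt{2\log k}+\sqrt{2\log p}$ (Butucea et al., 2018; Ndaoud and Tsybakov, 2020).

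Gains from structure are known for related problems. Huang, Zhang and Metaxas (2011) and Hegde, Indyk and Schmidt (2015) give efficient algorithms with $\ell_2$ guarantees under graph sparsity. Barik, Honorio and Tawarmalani (2017) give sample size lower bounds. Liu et al. (2025) find optimal rates for exact recovery with known disjoint groups. Nandy and Sen (2023) compute the Bayes risk when a dense random network accompanies the regression and $n\asymp p$.

Computation is a second difficulty. Yang, Wainwright and Jordan (2016) prove rapid mixing of Metropolis–Hastings by showing that every wrong model has a better neighbor; see also Zhou et al. (2022) and Chang and Zhou (2024). Their argument needs each variable to repay an entry penalty of order $\log p$ by itself. A network is most useful when this fails, so that a group repays the penalty only after several of its members have entered.

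In this paper, we determine how much a network can help exact selection and show that standard Bayesian computation realizes the gain. Theorem 1 gives strong selection consistency under a signal condition on connected groups, Theorem 2 gives a lower bound for all procedures, and Theorem 3 gives polynomial mixing. For example, with $(\log p)^2$ active variables in groups of size $\log p$, the factor $\log p$ in both the signal and the sample size requirements becomes $\log\log p$. To our knowledge, these are the first sharp constants for exact selection under graph sparsity, and the first rapid mixing result with exact selection below the threshold for unstructured supports.

The paper proceeds as follows. Section 2 gives notation and Section 3 specifies the model. Section 4 contains the consistency and optimality results, and Section 5 treats computation. Section 6 discusses limitations. All proofs are in the Supplementary Materials below.

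## 2. Preliminaries

### 2.1 Network-structured covariates

We observe $Y=X\beta+\xi$, where the $n$ rows of $X$ are independent $N_p(0,\Sigma)$ vectors and $\xi\sim N_n(0,\sigma^2I)$ is independent of $X$. A model is a set $S\subseteq[p]=\{1,\dots,p\}$, and $S_0$ is the support of $\beta$. Write $\mathrm{RSS}(S)$ for the residual sum of squares of $Y$ on the columns $X_S$.

Let $G$ be a fixed undirected graph on $[p]$ with degrees at most $\Delta$, where $\Delta\ge1$, and with graph distance $d$. Put $d(j,\emptyset)=\infty$. The leading example is the skeleton of the DAG of the covariates, but no relation between $G$ and $\Sigma$ is required. Connectedness and components of a set refer to the subgraph it induces.

### 2.2 Tree length of a model

Given an upper bound $k$ on $|S_0|$, define
$$\lambda=\log k,\quad L=\log(p/k),\quad \omega=\log(2\Delta),\quad \eta=(4+3\log\log p)\,\omega,\quad f(d)=\min(\omega d,L).$$

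For disjoint sets $F$ and $B$, form the complete graph on $F$ and an extra root $o$. Give the edge $ij$ length $\lambda+f(d(i,j))$ and the edge $jo$ length $\lambda+f(d(j,B))$. All lengths lie in $[\lambda,\log p]$. Let $H(F\mid B)$ be the length of a minimum spanning tree, and let $H(S)=H(S\mid\emptyset)$. This is a description length in the spirit of Huang, Zhang and Metaxas (2011).

## 3. Model Specification

Call a set function $c$ with $c(\emptyset)=0$ a *nearest-neighbor penalty* if, for all $S$ and $j\notin S$,
$$\lambda+\min\{\omega\,d(j,S),L\}\ \le\ c(S\cup\{j\})-c(S)\ \le\ \lambda+\min\{\eta\,d(j,S),L\}.\tag{3.1}$$
Thus a remote variable costs $\log p$, and a neighbor of the model costs at most $\log k+\eta$.

Call $\mathcal M$ a *model space of size $R$* if it is closed under taking subsets and
$$\{S:H(S)\le R\}\subseteq\mathcal M\subseteq\{S:H(S)\le 2R\}.$$

**Lemma 1.** *Every network admits a nearest-neighbor penalty and a model space of any size $R$, such that $c(S)$ and membership in $\mathcal M$ can be computed in polynomial time by linear programming.*

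Our results hold for any such pair. Let $\psi(t)=Kt+(\bar K-K)(t-R/4)_+$ with $K\le\bar K$. The hierarchical model is
$$Y\mid\beta_S,\sigma^2,S\sim N_n(X_S\beta_S,\sigma^2I),\qquad \beta_S\mid\sigma^2,S\sim N\big(0,g\sigma^2(X_S^TX_S)^{-1}\big),$$
$$\pi(\sigma^2)\propto\sigma^{-2},\qquad \pi(S\mid G)\propto(1+g)^{|S|/2}e^{-\psi(c(S))}\,\mathbb I(S\in\mathcal M).$$
Integrating out $\beta_S$ and $\sigma^2$ gives the posterior
$$\pi_n(S)\propto e^{-\psi(c(S))}\,Q(S)^{-n/2}\,\mathbb I(S\in\mathcal M),\qquad Q(S)=\mathrm{RSS}(S)+\|Y\|^2/g.\tag{3.2}$$
The limit $g=\infty$ is allowed in (3.2). The truncation and the second slope $\bar K$ affect only models whose penalty is at least a fixed fraction of $n$.

**Remark 1.** The MRF prior cannot replace (3.1). Take $X^TX=nI$, known $\sigma$, a Gaussian slab, and $z_j=X_j^TY/(\sigma\sqrt n)$. After rescaling its parameters, the MRF posterior mode maximizes
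$$\tfrac12\sum_{j\in S}z_j^2-a|S|+2b\,e(S),$$
where $e(S)$ counts the edges in $S$ and $b\ge0$. Let $G$ be a path, and let $S_0$ consist of two runs of length $m=o(p)$ separated by one null variable. Excluding remote nulls requires $a\ge(1-o(1))\log p$. Excluding the separating null requires $a\ge4b$. Retaining an end of a run then requires $z_j^2\ge2(a-2b)\ge a$. So consistency forces $n\beta_j^2/\sigma^2\ge(1-o(1))\log p$ there, however large $m$ is.

## 4. Selection Consistency

All quantities may vary with $n$ unless called constants. Fix constants $\epsilon\in(0,1)$ and $\kappa\ge1$. Put $\delta=\epsilon/C_0$, where $C_0$ is a sufficiently large absolute constant. For a nonempty connected set $C\subseteq S_0$, define
$$u(C)=(\lambda+2\eta)|C|+L\,\mathbb I(C\text{ is a whole component of }S_0).$$
Let $u_0$ be the sum of $u(C)$ over the components of $S_0$.

**Assumption 1.** *The eigenvalues of $\Sigma$ lie in $[\nu,\kappa\nu]$ for some $\nu>0$.*

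This is the eigenvalue condition of Cao and Lee (2020). No incoherence condition is imposed.

**Assumption 2.** *We have $|S_0|\le k\le p$, $k\to\infty$, $R=\delta^2n$ and $(1+\beta^T\Sigma\beta/\sigma^2)/g\to0$. The constants $K$ and $\bar K$ satisfy $K\ge(1+\epsilon)\kappa^4$ and $\bar K\ge\max(K,2\kappa^3/\delta^2)$.*

The hyperparameters do not depend on the number, sizes or shapes of the components of $S_0$.

**Assumption 3.** *We have $u_0+\log p\le c_0n$ for a sufficiently small constant $c_0=c_0(\epsilon,\kappa,\bar K)$. If $K<\bar K$, then also $u_0\log\log p=o(n)$.*

The factor $\log p$ is paid once per component, so $n$ may be much smaller than $|S_0|\log p$.

**Assumption 4.** *For every nonempty connected $C\subseteq S_0$,*
$$\frac{\sqrt{n\nu}\,\|\beta_C\|}{\sigma}\ \ge\ (1+\epsilon)\,\kappa\Big\{\sqrt{2(\lambda+\eta|C|)}+\sqrt{2K\,u(C)}\Big\}.$$

This replaces the beta-min condition. Only the total signal of a whole component has to overcome $\log p$.

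### 4.1 Strong selection consistency

**Theorem 1.** *Under Assumptions 1–4, $\pi_n(S_0)\to1$ in probability.*

The network may be learned from the same design matrix. Suppose $G$ is the skeleton of the true DAG $\mathscr D_0$, and write $\pi_n(\cdot\mid\mathscr D)$ for (3.2) built from the skeleton of $\mathscr D$.

**Corollary 1.** *Let $\Pi(\cdot\mid X)$ be a posterior over DAGs with $\Pi(\mathscr D_0\mid X)\to1$ in probability. Under Assumptions 1–4, the two-stage posterior $\Pi(\mathscr D\mid X)\,\pi_n(S\mid\mathscr D)$ gives $(\mathscr D_0,S_0)$ mass tending to one in probability.*

This is immediate from Theorem 1. Cao, Khare and Ghosh (2019) give conditions under which DAG-Wishart posteriors have the required property. If no ordering of the variables is available, one can take $G$ to be the conditional independence graph and use any consistent estimate of it.

### 4.2 The value of the network

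For $m\le k$, let $\Theta(k,m,\mu)$ contain the vectors $\beta$ with at most $k$ nonzero entries, each at least $\mu$ in absolute value, whose support has no component of size below $m$. The case $m=1$ places no restriction on the location of the support.

**Theorem 2.** *Suppose Assumption 1 holds, $\log p=o(n)$ and $q=\lfloor k/(2m+2)\rfloor\to\infty$. Suppose $G$ contains $N\ge2q$ disjoint connected sets of size $m+1$. If*
$$\frac{\kappa\sqrt{n\nu}\,\mu}{\sigma}\le(1-\epsilon)\max\Big\{2\sqrt{2\log q},\ \frac{\sqrt{2\log q}+\sqrt{2\log N}}{\sqrt m}\Big\},$$
*then $\inf_{\hat S}\sup_{\beta\in\Theta(k,m,\mu)}P(\hat S\ne S_0)\to1$, even when $G$, $\Sigma$ and $\sigma$ are known.*

Call $G$ *rich* if one can take $N=p^{1-o(1)}$ with $N\ge k$. When $m=p^{o(1)}$ and $\log k/\log p$ is bounded away from one, every connected network of bounded degree is rich. Put $r=\log p/\log k$ and
$$a_n=\log k+\frac{\log p}{m},\qquad \underline A=\max\Big\{2,\frac{1+\sqrt r}{\sqrt m}\Big\},\qquad \bar A=\max\Big\{2,\frac{1+\sqrt{r+m-1}}{\sqrt m}\Big\}.$$

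**Corollary 2.** *Let $k\to\infty$ and $g=\infty$. In both parts below, the hyperparameters can be chosen independently of $m$ and $\mu$.*

*(a) Suppose Assumption 1 holds and $\Delta$ is bounded. There is a constant $C_1$ such that Assumptions 2–4 hold throughout $\Theta(k,m,\mu)$ whenever*
$$n\ge C_1ka_n\qquad\text{and}\qquad n\nu\mu^2/\sigma^2\ge C_1a_n.$$
*If $G$ is rich, $m\le\sqrt k$ and $\log p=o(n)$, then no procedure is uniformly consistent when $n\nu\mu^2/\sigma^2\le a_n/C_1$.*

*(b) Suppose the eigenvalues of $\Sigma$ tend uniformly to one, $\eta+\log m=o(\log k)$ and $ka_n\log\log p=o(n)$. Fix $\epsilon'\in(0,1)$. Assumptions 1–4 hold throughout $\Theta(k,m,\mu)$ when*
$$\sqrt n\,\mu/\sigma\ge(1+\epsilon')\,\bar A\sqrt{2\log k}.$$
*If $G$ is rich, no procedure is uniformly consistent when $\sqrt n\,\mu/\sigma\le(1-\epsilon')\,\underline A\sqrt{2\log k}$.*

*Moreover, $\bar A=\underline A$ if $m=1$ or $m\ge r$, and $\bar A/\underline A\to1$ if $m=o(r)$. In all cases $\bar A\le\frac98\underline A$.*

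In the setting of (b), a single prior therefore loses nothing to first order when the network is irrelevant. Once the groups have size $\log p/\log k$, the same prior attains the exact threshold $2\sqrt{2\log k}$, which does not involve $p$.

Part (b) covers external networks with independent predictors. It also covers bounded-degree DAGs with unit error variances whose edge weights tend to zero slowly enough to be learned.

## 5. Posterior Inference

We use a lazy version of the sampler in Cao and Lee (2020). From the current model $S$:

1. With probability $1/2$, stay at $S$.
2. Otherwise, propose with equal probabilities to add or to delete one uniformly chosen variable.
3. Accept or reject by the Metropolis–Hastings rule for $\pi_n$.

Write $\mathbf P$ for the transition matrix. The proof uses only that each single flip is proposed with probability at least $1/(2p)$ in step 2.

**Remark 2.** Local modes are to be expected. In the orthogonal setting of Remark 1, consider the posterior proportional to $\exp\{\frac12\sum_{j\in S}z_j^2-Kc(S)\}$ with $K>1$. Let $S_0$ have $q$ components of size at least two, at mutual distances at least $L/\omega$. Suppose $\lambda+\eta\ll n\beta_j^2/\sigma^2\ll\log p$ on $S_0$. By Gaussian tail bounds, with probability tending to one,
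$$K(\lambda+\eta)<z_j^2/2<K\log p\ \text{ on }S_0,\qquad z_j^2/2<K\{\lambda+f(d(j,S_0))\}\ \text{ off }S_0.$$
By (3.1), each of the $2^q$ unions of components is then a strict local mode.

**Theorem 3.** *Under Assumptions 1–4 there is a constant $C_2=C_2(\epsilon,\bar K)$ such that the following holds with probability tending to one. For every $\zeta\in(0,1)$,*
$$\max_{S\in\mathcal M}\|\mathbf P^t(S,\cdot)-\pi_n\|_{\rm TV}\le\zeta\quad\text{whenever}\quad t\ge p^{C_2}\big\{n\log(2+\beta^T\Sigma\beta/\sigma^2)+\log(1/\zeta)\big\}.$$

Each step takes polynomial time by Lemma 1. By Theorem 1, the sampler thus returns $S_0$ in polynomial time under either sufficient condition of Corollary 2.

The proof shows that every wrong model can be improved by adding or deleting a block of description length $O(\log p)$. Changing that block one variable at a time lowers the posterior by at most a polynomial factor on the way. Blocks of logarithmic description length come from Huang, Zhang and Metaxas (2011), and the comparison of forward and backward moves follows Zhang (2011). The use of paths leading to the true model follows Yang, Wainwright and Jordan (2016), and bounding a spectral gap by a barrier height goes back to Holley and Stroock (1988).

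## 6. Discussion

We have shown that a bounded-degree network lowers the factor $\log p$ in exact variable selection to $\log k+(\log p)/m$. A single posterior adapts to $m$ and can be sampled by local moves in polynomial time.

Several points remain open. The constants in Corollary 2(b) differ by up to $9/8$ for intermediate $m$, and for strongly correlated predictors we obtain the optimal order only. The exponent $C_2$ is large and each step solves linear programs, so we make no claim about practical speed. Finally, Corollary 1 concerns a two-stage posterior, in which the response does not feed back into the DAG.

## Supplementary Materials

Throughout, $\sigma=1$, $n$ is large, and constants implied by $O(\delta)$ are absolute. Put
$$M=\delta^{-1}\log p,\qquad W_*=2M+2\log p,\qquad \nu_1=(1-3\delta)^2\nu,\qquad \kappa_1=\kappa\Big(\frac{1+3\delta}{1-3\delta}\Big)^2.$$
We take $c_0$ so small that $u_0\le R/8$, $W_*\le R/4$ and $16\kappa_1\bar Ku_0\le\delta n$.

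### S1. The prior

**Proof of Lemma 1.** For an integer $\rho\ge1$, place nonnegative weights on the balls $B(j,s)=\{v:d(j,v)\le s\}$ with $j\in S$ and $0\le s<\rho$. Require every vertex to be covered by total weight at most one. A ball of radius $s$ is worth $(s+1)/\rho$ per unit weight. Let $Z_\rho(S)$ be the largest total worth. This is a linear program of polynomial size, akin to the disc packings of Jünger and Pulleyblank (1995).

For $j\notin S$ and $d=d(j,S)$, we claim
$$\mathbb I(d\ge2\rho-1)\le Z_\rho(S\cup\{j\})-Z_\rho(S)\le\min(1,d/\rho).$$
For the lower bound, $Z_\rho$ is increasing, and if $d\ge2\rho-1$ then $B(j,\rho-1)$ meets no ball available for $S$. For the upper bound, the balls centered at $j$ have total weight at most one. Let $i\in S$ be nearest to $j$. Replace $B(j,s)$ by its subset $B(i,s-d)$ if $s\ge d$, and discard it otherwise. This loses at most $\min(1,d/\rho)$.

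Now set
$$c(S)=\lambda|S|+\sum_{i\ge0}b_iZ_{2^i}(S),\qquad b_0=f(4),\quad b_i=f(2^{i+2})-f(2^{i+1})\ \ (i\ge1).$$
The $b_i$ sum to $L$, and those with $2^{i+1}-1\le d$ sum to at least $f(d)$. For $i\ge1$ we have $b_i2^{-i}\le2\omega$, and at most $\log_2\log p$ of these terms are nonzero. Hence $\sum_i b_i2^{-i}\le\eta$, and (3.1) follows.

The edge lengths defining $H(\cdot)$ form a metric on $[p]\cup\{o\}$. Let $\Upsilon(S)$ be the least total length of a nonnegative edge weighting that puts weight at least one on every cut separating a point of $S$ from $o$. This is the cut relaxation of the Steiner tree problem. It is increasing in $S$ and computable in polynomial time. A minimum spanning tree on the terminals has length between its value and twice its value (Goemans and Bertsimas, 1993), that is, $\Upsilon\le H\le2\Upsilon$. Take $\mathcal M=\{\Upsilon\le R\}$. ∎

We record some elementary facts. The length $H(F\mid B)$ decreases as $B$ grows. Redirecting parent edges to $o$, and joining two trees, give respectively
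$$H(S\setminus S_0\mid S_0)\le H(S),\qquad H(S\cup S_0)\le H(S_0)+H(S\setminus S_0\mid S_0).\tag{S1}$$
Every nearest-neighbor penalty satisfies
$$H(F\mid B)\le c(B\cup F)-c(B)\le(\eta/\omega)H(F\mid B).\tag{S2}$$
For the left side, insert $F$ in any order and join each vertex to its nearest predecessor or to $o$. For the right side, insert parents before children in a minimum spanning tree. Growing each component of $S_0$ through adjacent vertices also gives $H(S_0)\le c(S_0)\le u_0$, so $S_0\in\mathcal M$.

**Lemma 2.** *If $|B|\le k$, then $\sum_{F\cap B=\emptyset,\,|F|=s}e^{-H(F\mid B)}\le8^s$.*

*Proof.* There are at most $4^s$ rooted plane trees with $s$ edges. Fix one and sum over the labels of its vertices, starting at the leaves. Each vertex contributes a factor at most 2, because for any $B'$ with $|B'|\le k$,
$$\sum_{j\notin B'}e^{-\lambda-f(d(j,B'))}\le k^{-1}\Big(k\sum_{d\ge1}\Delta^de^{-\omega d}+pe^{-L}\Big)=2.\qquad∎$$

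### S2. An event of high probability

Let $\hat\beta$ be the least squares estimate under $S_0$. For $F$ disjoint from $S_0$ and connected $C\subseteq S_0$, define nonnegative quantities by
$$x_F^2=\mathrm{RSS}(S_0)-\mathrm{RSS}(S_0\cup F),\qquad e_C^2=n\nu_1\|\hat\beta_C-\beta_C\|^2,\qquad h(C)=(1+\delta)(\lambda+\eta|C|).$$

**Lemma 3.** *There is a sequence $\alpha_n\to0$ such that the following hold with probability tending to one.*

- *(E1) For all $S\in\mathcal M$ and $U=S\cup S_0$, the spectrum of $X_U^TX_U/n$ lies in $[\nu_1,\kappa_1\nu_1]$.*
- *(E2) $|Q(S_0)-n|\le\delta n$ and $Q(\emptyset)\le2n(1+\beta^T\Sigma\beta)$.*
- *(E3) $\sum_{F\ne\emptyset}2^{|F|}\exp\{x_F^2/2-(1+\delta)H(F\mid S_0)\}\le\alpha_n$.*
- *(E4) $\sum_{C\ne\emptyset}\exp\{e_C^2/2-h(C)\}\le\alpha_n$.*

*Proof.* Models in $\mathcal M$ have at most $2R/\lambda$ elements, so $|\mathcal M|\le e^{3R}$ by Lemma 2. An $n\times s$ standard Gaussian matrix has all singular values in $\sqrt n\pm(\sqrt s+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply this to $X_U\Sigma_{UU}^{-1/2}$ with $s\le3R/\lambda$ and $t=\sqrt{8R}$. Since $\sqrt s+t\le3\delta\sqrt n$, a union bound gives (E1).

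Statement (E2) holds because $\mathrm{RSS}(S_0)\sim\chi^2_{n-|S_0|}$, $|S_0|=o(n)$ and $\|Y\|^2\sim(1+\beta^T\Sigma\beta)\chi_n^2$.

Let $\tau=(1+\delta/2)/(1+\delta)<1$ and $\gamma=(1-\tau)^{-1/2}$. Given $X$, the variable $x_F^2$ is chi-square with at most $|F|$ degrees of freedom, so $Ee^{\tau x_F^2/2}\le\gamma^{|F|}$. Use subadditivity of $t\mapsto t^\tau$, Lemma 2 and $H(F\mid S_0)\ge\lambda|F|$. The $\tau$th moment of the sum in (E3) is then at most
$$\sum_{s\ge1}(16\gamma k^{-\delta/2})^s\to0.$$

Given any $X$ satisfying (E1), the covariance of $\hat\beta$ is at most $(n\nu_1)^{-1}I$. Thus $e_C^2$ is stochastically dominated by $\chi^2_{|C|}$. There are at most $k(e\Delta)^s$ connected subsets of $S_0$ of size $s$. The conditional $\tau$th moment of the sum in (E4) is therefore at most $k^{-\delta/2}\sum_{s\ge1}(\gamma e\Delta e^{-\eta})^s\to0$. Markov's inequality completes the proof. ∎

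In Sections S3 and S4 we work on this event, with $\alpha_n<1$. In particular, $x_F^2\le2(1+\delta)H(F\mid S_0)$ and $e_C^2\le2h(C)$.

### S3. Partitioning the errors of a model

Fix $S\in\mathcal M\setminus\{S_0\}$ and write
$$A=S_0\setminus S,\qquad F=S\setminus S_0,\qquad U=S\cup S_0,\qquad H_F=H(F\mid S_0).$$

**Lemma 4 (false variables).** *The set $F$ can be partitioned into blocks $P$, with numbers $V(P)\le W(P)\le W_*$, such that*
$$c(S)-c(S\setminus P)\ge V(P),\qquad \sum_PV(P)\ge(1-\delta)H_F,\qquad \sum_PW(P)\le(1+\delta)H_F.$$
*Each block lies in a set $P^+\subseteq F$ with $|P^+\setminus P|\le1$ and $H(P^+\mid S_0)\le W(P)$.*

*Proof.* Root a minimum spanning tree for $H_F$ at $o$. Let $\ell(P)$ be the total length of the parent edges of the vertices in $P$. A *branch* at $v$ is a child of $v$ together with its remaining descendants.

While some $v\ne o$ has remaining descendants of total length at least $M$, choose a deepest such $v$. Each branch at $v$ has length below $M+\log p$. Collect branches until their length reaches $M$, and remove them as a block with *top* $v$. When this process stops, make each remaining branch at $o$ a block with top $o$. Every block has $\ell(P)\le2M+\log p$, and at most $H_F/M$ blocks have a top other than $o$.

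If the top is $o$, let $P^+=P$ and $W(P)=\ell(P)$. Otherwise, add the top to form $P^+$ and let $W(P)=\ell(P)+\log p$. Let $q(P)$ count the vertices of $P$ that are tops of other blocks, and put $V(P)=\ell(P)-q(P)\log p$. Since $\sum_Pq(P)\le H_F/M$, all claims except the first displayed inequality follow.

For that inequality, delete the parent edges of $P$ and join its $q(P)$ tops to $o$. Every vertex of $F\setminus P$ is still connected to $o$, because its old path to $o$ can enter $P$ only at a top. Now add an optimal tree for $H(P\mid U\setminus P)$, realizing each root edge as an equally long edge to $F\setminus P$ or to $o$. The resulting graph is connected, so minimality gives $H(P\mid U\setminus P)\ge V(P)$. By (S2),
$$c(S)-c(S\setminus P)\ge H(P\mid S\setminus P)\ge H(P\mid U\setminus P)\ge V(P).\qquad∎$$

**Lemma 5 (missing variables).** *Each component $C$ of $A$ has an ordering $v_1,\dots,v_s$ with $\sum_id(v_{i-1},v_i)\le2|C|$. It can be cut into consecutive blocks $P$, with numbers $W(P)\in[\lambda|P|,W_*]$, such that*
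$$c(S\cup P)-c(S)\le W(P),\qquad \sum_{P\subseteq C}W(P)\le(1+\delta)u(C).$$
*Either $C$ is a single block, or it has at most $2u(C)/M$ blocks.*

*Proof.* If $C$ is not a whole component of $S_0$, choose $v_1$ adjacent to $S\cap S_0$ and put $t_1=\lambda+\min(\eta,L)$. Otherwise choose any $v_1$ and put $t_1=\log p$. Order $C$ by depth-first search from $v_1$, so that $\sum_id(v_{i-1},v_i)\le2(|C|-1)$. For $i\ge2$ put $t_i=\lambda+\min\{\eta d(v_{i-1},v_i),L\}$. Then $\sum_it_i\le u(C)$.

Close a block as soon as its $t_i$ sum to at least $M$. Let $W(P)$ be the sum of its $t_i$, plus $L$ unless $P$ is the first block. There are at most $u(C)/M$ blocks after the first. The claims follow from (3.1) by inserting the vertices of $P$ in order. ∎

**Lemma 6.** *Let $B\subseteq B'\subseteq U$, let the sets $P$ partition $B'\setminus B$, and put $D=\mathrm{RSS}(B)-\mathrm{RSS}(B')$. Let $\hat b$ be the least squares estimate under $B'$. Then $D\ge n\nu_1\|\hat b_{B'\setminus B}\|^2$, and*
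$$\sum_P\{\mathrm{RSS}(B)-\mathrm{RSS}(B\cup P)\}\ge D/\kappa_1,\qquad \sum_P\{\mathrm{RSS}(B'\setminus P)-\mathrm{RSS}(B')\}\le\kappa_1D.$$

*Proof.* Let $J$ be the Gram matrix of $X_{B'\setminus B}$ after projecting out $X_B$. As a Schur complement, it has spectrum in $[n\nu_1,n\kappa_1\nu_1]$. Let $v$ be the vector of inner products of the columns of $X_{B'\setminus B}$ with the residual under $B$. Then
$$D=\hat b_{B'\setminus B}^TJ\,\hat b_{B'\setminus B}=v^TJ^{-1}v.$$
Each term of the first sum equals $v_P^T(J_{PP})^{-1}v_P\ge\|v_P\|^2/(n\kappa_1\nu_1)$. Each term of the second is at most $\|X_P\hat b_P\|^2\le n\kappa_1\nu_1\|\hat b_P\|^2$. Summing over $P$ proves the lemma. ∎

### S4. Proofs of Theorems 1 and 3

**Lemma 7.** *Let $\alpha=2\alpha_n+2/k$. There is a map $\Psi:\mathcal M\setminus\{S_0\}\to\mathcal M$ with the following properties.*

*(a) For every $S'\in\mathcal M$, $\sum_{S:\Psi(S)=S'}\pi_n(S)\le\alpha\,\pi_n(S')$.*

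*(b) Every model obtained from $S$ by flipping a subset of $S\triangle\Psi(S)$ lies in $\mathcal M$ and has posterior mass at least $e^{-\bar KW_*}\pi_n(S)$.*

*(c) The set $S\triangle\Psi(S)$ takes at most $2e^{2W_*}$ values.*

*Proof.* **Step 1: target gains.** Assign a positive number $T(P)$ to each block as follows.

- For a block of $F$, let $T(P)=(1+\delta)W(P)-x_P^2/2$.
- For a component $C$ of $A$ forming a single block, let $T(C)=h(C)-e_C^2/2$.
- For any other block $P=\{v_a,\dots,v_b\}$ of $A$, let $T(P)=2\lambda+2\omega\sum_{a<i\le b}d(v_{i-1},v_i)$.

We will find a block $P$ such that $\Psi(S)=S\triangle P$ satisfies
$$\pi_n(\Psi(S))\ge e^{T(P)}\pi_n(S).\tag{S3}$$

To see that this gives (a), note that $S'$ and $P$ determine $S$. So it suffices to sum $e^{-T(P)}$ over distinct blocks. For the first kind,
$$T(P)\ge(1+\delta)H(P^+\mid S_0)-x_{P^+}^2/2,$$
and each $P^+$ has at most $2^{|P^+|}$ subsets. The sum is at most $\alpha_n$ by (E3). For the second kind it is at most $\alpha_n$ by (E4). For the third kind, $\sum_{d\ge1}\Delta^de^{-2\omega d}\le1/3$, so the sum over sequences is at most $k\cdot k^{-2}\sum_{s\ge0}3^{-s}\le2/k$.

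Property (c) follows from $H(P^+\mid S_0)\le W_*$ for blocks of $F$ and $\lambda|P|\le W_*$ for blocks of $A$, since
$$\sum_{F'\ne\emptyset}2^{|F'|}e^{-2H(F'\mid S_0)}\le1,\qquad \sum_{\emptyset\ne P\subseteq S_0}e^{-2\lambda|P|}\le1.$$

**Step 2: a dichotomy.** Let $x=x_F$, and define $w,y,z\ge0$ by
$$w^2=\mathrm{RSS}(S\cap S_0)-\mathrm{RSS}(S_0),\quad y^2=\mathrm{RSS}(S)-\mathrm{RSS}(U),\quad z^2=\mathrm{RSS}(S\cap S_0)-\mathrm{RSS}(S).$$
Then $w^2+x^2=y^2+z^2$.

Let $\mathcal A$ and $\mathcal F$ be the spans of $X_A$ and $X_F$ after projecting out $X_{S\cap S_0}$. By (E1) and Wielandt's inequality (Horn and Johnson, 2013), unit vectors from these two spaces have inner product at most $\varrho=(\kappa_1-1)/(\kappa_1+1)$. The projection of $Y$ on $\mathcal A+\mathcal F$ is the sum of a vector in $\mathcal A$ of length $w$ and a vector of length $x$. Projecting on $\mathcal F$ gives $z\le x+\varrho w$.

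If $x\le(1-\varrho)w/2$, then $y^2\ge(1-\varrho^2)w^2-2\varrho xw\ge(1-\varrho)w^2$. Otherwise $z\le x(1+\varrho)/(1-\varrho)$. Hence
$$y^2\ge w^2/\kappa_1\qquad\text{or}\qquad z\le\kappa_1x.\tag{S4}$$

By (S1), $H_F\le2R$, so $x^2\le\delta n$. Since $Q(S)=Q(S_0)-x^2+y^2$,
$$(1-2\delta)n+y^2\le Q(S)\le(1+\delta)n+y^2.\tag{S5}$$

Put $\mathrm{loss}(P)=\frac n2\log\{Q(S\setminus P)/Q(S)\}$ for blocks of $F$, and $\mathrm{gain}(P)=\frac n2\log\{Q(S)/Q(S\cup P)\}$ for blocks of $A$. Lemma 6 and $\log(1+t)\le t$ give
$$\sum_{P\subseteq F}\mathrm{loss}(P)\le\frac{n\kappa_1z^2}{2Q(S)},\qquad \sum_{P\subseteq A}\mathrm{gain}(P)\ge\frac{ny^2}{2\kappa_1Q(S)}.\tag{S6}$$

**Step 3: finding the block.** In each of three cases we prove (S3), on the logarithmic scale, after summing over blocks. It then holds for at least one block.

*Case 1: $U\notin\mathcal M$.* By (S1) and (S2), $c(S)\ge H_F\ge R/2$. As $W_*\le R/4$, deleting a block of $F$ lowers $\psi(c(S))$ by at least $\bar KV(P)$.

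Under either alternative in (S4), $z^2\le\kappa_1^2(x^2+y^2)\le\kappa_1^2Q(S)$. Using (S6) and $n\le2H_F/\delta^2$,
$$\sum_{P\subseteq F}\{\mathrm{loss}(P)+T(P)\}\le(\kappa_1^3\delta^{-2}+2)H_F\le\bar K(1-\delta)H_F\le\sum_{P\subseteq F}\bar KV(P).$$

*Case 2: $U\in\mathcal M$, $F\ne\emptyset$ and $z\le\kappa_1x+\delta\sqrt{H_F}$.* Deleting a block lowers $\psi(c(S))$ by at least $KV(P)$. Lemma 6 with $B=S_0$ and $B'=U$ gives $\sum_Px_P^2\ge x^2/\kappa_1$. By (S5), (S6) and $x^2\le2(1+\delta)H_F$,
$$\sum_{P\subseteq F}\{\mathrm{loss}(P)+T(P)\}\le H_F+(\kappa^3-\kappa^{-1})\frac{x^2}2+O(\delta)\kappa^3H_F\le(1+O(\delta))\kappa^4H_F.$$
The last step uses $1+\kappa^3-\kappa^{-1}\le\kappa^4$. By Assumption 2, the right side is at most $K(1-\delta)H_F\le\sum_PKV(P)$.

*Case 3: neither of the above.* If $F=\emptyset$, then $y=w$ and $H_F=0$. Otherwise $x+w\ge z>\kappa_1x+\delta\sqrt{H_F}$. In both situations, using (S4),
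$$U\in\mathcal M,\qquad A\ne\emptyset,\qquad y^2\ge w^2/\kappa_1,\qquad w^2\ge\delta^2H_F.$$

Let $\kappa_2=(1+2\delta)\kappa_1$. By (S5) and (S6), the total gain is at least $ny^2/[2\kappa_1\{(1+\delta)n+y^2\}]$, which increases in $y$. Consequently,
$$w^2\ge2\kappa_2^2D\ \text{ and }\ 0\le D\le\frac{\delta n}{4\kappa_1}\quad\Longrightarrow\quad\sum_{P\subseteq A}\mathrm{gain}(P)\ge D.\tag{S7}$$

Let $K'=(1+6\delta)K$. For a component $C$ of $A$, Assumption 4 and the triangle inequality give
$$\frac{\sqrt{n\nu_1/2}\,\|\hat\beta_C\|}{\kappa_2}\ge\sqrt{K'u(C)}+\sqrt{h(C)}-\frac{e_C}{\sqrt2}.$$
For $b\ge a\ge t\ge0$ we have $(b+a-t)^2\ge b^2+a^2-t^2$. So the square of the right side is at least $K'u(C)+h(C)-e_C^2/2$.

This in turn is at least $\sum_{P\subseteq C}\{KW(P)+T(P)\}$. For a single block that is immediate. For several blocks it follows from Lemma 5, which gives
$$\sum_{P\subseteq C}T(P)\le4\lambda u(C)/M+4\omega|C|\le5\delta u(C).$$
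Lemma 6 gives $w^2\ge n\nu_1\|\hat\beta_A\|^2$. Summing over the components of $A$,
$$w^2\ge2\kappa_2^2D_K,\qquad\text{where }D_K=\sum_{P\subseteq A}\{KW(P)+T(P)\}.$$
Define $D_{\bar K}$ likewise. Then $D_K\le D_{\bar K}\le4\bar Ku_0\le\delta n/(4\kappa_1)$.

If $K=\bar K$ or $c(U)\le R/4$, adding a block raises $\psi(c(S))$ by at most $KW(P)$. Then (S7) with $D=D_K$ finishes this case.

Otherwise the increase is at most $\bar KW(P)$, and (S2) gives $H_F\ge\omega R/(8\eta)$. Hence $w^2\ge\delta^4n\omega/(8\eta)$, which is of order $n/\log\log p$. By Assumption 3 this exceeds $2\kappa_2^2D_{\bar K}$, so (S7) applies with $D=D_{\bar K}$.

**Step 4: the barrier.** In Cases 1 and 2, every intermediate model is a subset of $S$. Its penalty is at most that of $S$, and its value of $Q$ is at most $Q(S\setminus P)$. We choose a block satisfying the termwise version of the summed inequality. Since $T(P)>0$, it has $\mathrm{loss}(P)\le\bar KW_*$.

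In Case 3, every intermediate model is a subset of $U\in\mathcal M$. Its value of $Q$ is at most $Q(S)$, and $\psi(c(\cdot))$ rises by at most $\bar KW_*$. This proves (b). ∎

**Proof of Theorem 1.** Summing Lemma 7(a) over $S'$ gives $1-\pi_n(S_0)\le\alpha\to0$ on the event of Lemma 3. ∎

**Proof of Theorem 3.** Let $\phi$ be a function on $\mathcal M$, shifted so that $\phi(S_0)=0$. Put
$$\mathcal D=\sum_{S\ne S_0}\pi_n(S)\{\phi(S)-\phi(\Psi(S))\}^2.$$
By Lemma 7(a), $E_{\pi_n}\phi^2\le2\mathcal D+2\alpha E_{\pi_n}\phi^2$. Thus $\mathrm{Var}_{\pi_n}(\phi)\le4\mathcal D$ once $\alpha\le1/4$.

Join $S$ to $\Psi(S)$ by flipping $S\triangle\Psi(S)$ in increasing order of index. This takes at most $p$ steps. By Lemma 7(b), each step $(S_1,S_2)$ satisfies
$$\pi_n(S_1)\mathbf P(S_1,S_2)\ge\frac{\min\{\pi_n(S_1),\pi_n(S_2)\}}{4p}\ge\frac{e^{-\bar KW_*}\pi_n(S)}{4p}.$$
A directed step and the set $S\triangle\Psi(S)$ determine $S$. By Lemma 7(c), at most $4e^{2W_*}$ paths therefore use any undirected edge. The Cauchy–Schwarz inequality along each path gives
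$$\mathrm{Var}_{\pi_n}(\phi)\le64p^2e^{(\bar K+2)W_*}\sum_{\{S_1,S_2\}}\pi_n(S_1)\mathbf P(S_1,S_2)\{\phi(S_1)-\phi(S_2)\}^2.$$
Since $W_*=(2/\delta+2)\log p$, the inverse spectral gap is at most a fixed power of $p$.

A lazy reversible chain is within $\zeta$ of stationarity after $\mathrm{gap}^{-1}\log\{1/(\zeta\min_S\pi_n(S))\}$ steps (Levin and Peres, 2017, Chapter 12). By (E2), (S5) and $c(S)\le p\log p$,
$$-\log\min_{S\in\mathcal M}\pi_n(S)\le p\log2+\bar Kp\log p+\tfrac n2\log\{4(1+\beta^T\Sigma\beta)\}.$$
The theorem follows. ∎

### S5. Proofs of Theorem 2 and Corollary 2

**Proof of Theorem 2.** Write the $i$th connected set as $C_i\cup\{j_i\}$, where $j_i$ is a leaf of a spanning tree. Then $C_i$ is connected and has size $m$. Consider
$$\beta=\beta^{(0)}+\sum_{i\in I}v_i,$$
with $I$ uniform among the $q$-subsets of $[N']$, in two ways:

1. $N'=2q$, $\ \beta^{(0)}=\mu\sum_{i\le2q}\mathbf 1_{C_i}$ and $v_i=\mu\mathbf 1_{\{j_i\}}$.
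2. $N'=N$, $\ \beta^{(0)}=0$ and $v_i=\mu\mathbf 1_{C_i}$.

Both families lie in $\Theta(k,m,\mu)$. Put $a=\sqrt{n\nu}\,\|v_1\|$. By hypothesis, one of the families satisfies
$$\kappa a\le(1-\epsilon)\big(\sqrt{2\log q}+\sqrt{2\log N'}\big).$$
Under the uniform prior on that family, maximum likelihood minimizes the probability of error. It suffices to show that it fails with probability tending to one for each $I$.

Since $\log p=o(n)$, chi-square concentration shows that, with probability tending to one, all $i\ne j$ satisfy
$$\|Xv_i\|^2\le2\kappa a^2,\qquad (2-o(1))a^2\le\|X(v_i-v_j)\|^2\le(2+o(1))\kappa a^2.$$
Condition on such an $X$. The Sudakov–Fernique comparison with independent Gaussians, together with Gaussian concentration of the maximum, gives
$$\max_{j\notin I}\xi^TXv_j-\min_{i\in I}\xi^TXv_i\ge(1-o_P(1))\,a\big(\sqrt{2\log N'}+\sqrt{2\log q}\big).$$
So with probability tending to one, some $i\in I$ and $j\notin I$ satisfy $\xi^TX(v_j-v_i)>\frac12\|X(v_j-v_i)\|^2$. Exchanging $i$ for $j$ then strictly increases the likelihood. ∎

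**Proof of Corollary 2.** On $\Theta(k,m,\mu)$ we have
$$u_0\le k(\lambda+2\eta+L/m),\qquad \|\beta_C\|\ge\mu\sqrt{|C|},\qquad u(C)\le|C|(\lambda+2\eta+L/m).$$

For (a), take $K=\bar K$. Since $a_n\ge\log m+(\log p)/m\ge\log\log p$, we have $\eta=O(a_n)$, and Assumptions 3 and 4 follow. The converse is Theorem 2, because $\log q\ge(\frac12-o(1))\log k$.

For (b), take $\epsilon$, $\kappa-1$ and $1-\nu$ to be small positive constants, and $K=(1+\epsilon)\kappa^4$. Divide Assumption 4 by $\sqrt{2\lambda s}$, where $s=|C|$, and use $\eta=o(\lambda)$. Up to an additive $o(1)$ and a factor arbitrarily close to one, its right side is

- $1+s^{-1/2}\le2$ if $C$ is not a whole component, and
- $(1+\sqrt{r+s-1})/\sqrt s$ with $s\ge m$ if it is.

The second expression decreases in $s$, so both are at most $\bar A$. The converse is Theorem 2, with $\log q\sim\log k$ and $\log N\sim\log p$.

The comparisons for $m=1$ and $m=o(r)$ are immediate. If $m\ge r$, then $1+\sqrt{2m-1}\le2\sqrt m$ gives $\bar A=\underline A=2$. In general, put $t=m^{-1/2}$, so that $t\sqrt r\le\underline A-t$. Then
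$$t\big(1+\sqrt{r+m-1}\big)\le t+\sqrt{\underline A^2+1-2t\underline A}\le\underline A+\frac1{2\underline A}\le\frac98\,\underline A.\qquad∎$$
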